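\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\DeclareMathOperator{\DSBS}{DSBS}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Bern}{Bernoulli}
\newcommand{\probP}{\mathsf{P}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\better}{\succeq_{\mathrm{B}}}

\newtheorem{theorem}{Theorem}

\title{On Truncation in Binary Distributed Hypothesis Testing:\\ A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two agents hold correlated binary vectors and send linear functions of them to a decision maker, who must choose between two values of the correlation. Girish, Cung and Telatar showed that no linear code beats truncation when one of the values is zero or the two sum to zero, and later extended this to all values of opposite signs. We give a short counting proof of the general statement. It rests on one fact: among all sets of binary vectors of a given size, a set of lightest vectors is both the most likely under one hypothesis and the least likely under the other. The proof constructs no simulating channel, compares no divergences, and needs no reduction to a common code. The decision rule it produces does not depend on the two correlations.
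\end{abstract}

\section{Introduction}
\label{sec: intro}

Suppose that one agent observes $X^n$ and another observes $Y^n$, where the pairs $(X_\ell,Y_\ell)$ are i.i.d., each bit is uniform, and $\Pr\{X_\ell \neq Y_\ell\} = p_i$ under hypothesis $\hyp = i \in \{0,1\}$. The agents use a \emph{linear code}: they send $GX^n$ and $HY^n$, for binary matrices $G$ and $H$, to a decision maker who outputs a guess $\hat\hyp$. The simplest such code is \emph{truncation}, in which they send the first $k$ bits $X^k$ and $Y^k$. We are interested in when other parities can do no better.

Inference from separately compressed data goes back to Berger~\cite{Ber79}, Ahlswede and Csisz\'ar~\cite{AC86}, and Han~\cite{Han87}; see~\cite{HA98} for a survey. Haim and Kochman~\cite{HK16} used the linear scheme of K\"orner and Marton~\cite{KM79} to obtain good error exponents when both correlations $1-2p_i$ are positive. In contrast, the main theorem of Girish, Cung and Telatar~\cite[Theorem~2]{GCT26} says that truncation is the best linear code if $p_0 = \frac12$, $p_1 = \frac12$, or $p_0+p_1 = 1$. They conjectured the same for all $p_0,p_1$ on opposite sides of $\frac12$, and proved it in~\cite[Theorem~1]{CGT26}, which is the work closest to this note. Both papers first reduce to the case $G = H$, and then show that the coded data can be simulated from the truncated data. Chen, Watanabe and Yu~\cite{CWY26} study the related problem of one-bit encoders that need not be linear.

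In this note we work with one decision rule at a time. We count the messages on which the rule declares $0$, and replace them by equally many vectors of lowest Hamming weight. This is close in spirit to the classical theory of one-sided tests~\cite{KR56}, and to Lehmann's comparison of experiments~\cite{Leh88}, which matches such tests instead of simulating observations. Our contributions are as follows.
\begin{itemize}
\item[1.] We give a self-contained counting proof that truncation is the best linear code for correlations of opposite signs (Section~\ref{sec: linear}). The statement is due to~\cite{GCT26,CGT26}; the proofs are compared in Section~\ref{sec: compare}.
\item[2.] As a complement, we show by an example that the sign condition is necessary for large $k$ (Section~\ref{sec: same}), as the numerical results in~\cite[Section~5]{GCT26} suggested.
\end{itemize}

\section{Preliminaries and Problem Setup}
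\label{sec: prelims}

\subsection{Comparing two statistics}

Write $\probP^i$ for probability under $\hyp = i$. A decision rule has error probabilities
\[
e_1 = \probP^0(\hat\hyp = 1), \qquad e_2 = \probP^1(\hat\hyp = 0).
\]
We describe a rule based on a finite-valued statistic by the set $D$ of values on which it declares $0$. For a randomized rule, $D$ is a random set, independent of the data, with the same law under both hypotheses. As in~\cite{GCT26}, a statistic $U$ is \emph{better} than $V$, written $U \better V$, if for every rule based on $V$ there is a rule based on $U$ for which neither error probability is larger.

This is the Blackwell order. We recall why, although our proofs use only the definition. Suppose that $U \better V$ and that $V$ attains $e = (e_1,e_2)$. We claim that $U$ attains $e$ exactly. Negating a rule replaces $e$ by $(1,1)-e$, so we may take $e_1+e_2 \leq 1$. Now $U$ attains some $e' \leq e$, and $e$ is a convex combination of $e'$, $(e_1',1-e_1')$ and $(1-e_2',e_2')$. The last two are attained by ignoring the data, which proves the claim. By Blackwell's theorem for two hypotheses~\cite{Bla51,Bla53}, $U$ attains every error pair that $V$ attains if and only if a single channel maps $\probP^i_U$ to $\probP^i_V$ for both $i = 0,1$.

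\subsection{Correlated binary data}

The law of a pair of uniform bits that differ with probability $p$ is denoted by $\DSBS(p)$. Throughout, $(X^n,Y^n) \sim \DSBS(p_i)^{\otimes n}$ under $\hyp = i$. Equivalently,
\[
X^n = Y^n \oplus Z^n,
\]
where $Y^n$ is uniform on $\{0,1\}^n$, and $Z^n$ is independent of $Y^n$ with i.i.d.\ $\Bern(p_i)$ entries. We split $Z^n$ as $(Z^k, Z_{k+1}^n)$. All linear algebra is modulo $2$, and $\im G$ is the column space of $G$.

\section{Truncation is the best linear code}
\label{sec: linear}

The three tests in~\cite[Theorem~2]{GCT26} are the cases $(p_0,p_1) = (p,\frac12)$, $(\frac12,p)$ and $(p,1-p)$ of the following theorem.

\begin{theorem}[Truncation is best for opposite signs~\cite{GCT26,CGT26}]
\label{thm: trunc}
Let $p_0,p_1 \in [0,1]$ satisfy $(p_0-\frac12)(p_1-\frac12) \leq 0$. Let $G,H$ be binary matrices with $n$ columns, and let $k = \min\{\rank(G),\rank(H)\}$. Then $(X^k,Y^k) \better (GX^n,HY^n)$ for testing $\DSBS(p_0)$ versus $\DSBS(p_1)$.
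\end{theorem}

\begin{proof}
By relabelling the hypotheses, the agents and the samples, assume that $p_0 \leq \frac12 \leq p_1$ and that the first $k$ columns of $G$ form a basis of $\im G$.

List $\{0,1\}^k$ by increasing Hamming weight, breaking ties arbitrarily, and let $L_m$ consist of the first $m$ vectors. A vector of weight $w$ has probability $p_i^w(1-p_i)^{k-w}$, which is non-increasing along the list for $i = 0$ and non-decreasing for $i = 1$. Hence every set $S \subseteq \{0,1\}^k$ satisfies
\begin{equation}
\probP^0(Z^k \in S) \leq \probP^0(Z^k \in L_{|S|})
\qquad\text{and}\qquad
\probP^1(Z^k \in S) \geq \probP^1(Z^k \in L_{|S|}).
\label{eqn: light}
\end{equation}

Take any rule $D$ based on $(GX^n,HY^n)$. It declares $0$ exactly when $Z^k$ lies in the random set
\[
S = \big\{ z \in \{0,1\}^k : \big( G(Y^n \oplus (z,Z_{k+1}^n)),\, HY^n \big) \in D \big\}.
\]
Under either hypothesis $S$ is independent of $Z^k$, so~\eqref{eqn: light} holds for it by conditioning on $S$. As $z$ varies, $G(Y^n \oplus (z,Z_{k+1}^n))$ takes each value in $\im G$ exactly once, and therefore
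\[
|S| = \big|\{ u \in \im G : (u,HY^n) \in D \}\big|.
\]
This is a function of $(Y^n,D)$ alone, so it has the same law under both hypotheses.

Now define a rule based on $(X^k,Y^k)$: draw $M$ from this law, independently of the data, and declare $0$ exactly when $Z^k = X^k \oplus Y^k$ lies in $L_M$. The left sides of~\eqref{eqn: light} are the probabilities that the old rule declares $0$, and the right sides are those for the new rule. So neither error probability has increased.
\end{proof}

The law of $M$ is determined by $G$, $H$ and the old rule, and does not involve $p_0$ or $p_1$. The same new rule thus declares $0$ at least as often as the old one for \emph{every} $p \leq \frac12$, and at most as often for \emph{every} $p \geq \frac12$. In other words, truncation is also the best linear code for testing the sign of a correlation of unknown magnitude.

\section{Comparison with earlier proofs}
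\label{sec: compare}

The proof in~\cite{GCT26} uses three channels. The first simulates $(GX^n,HY^n)$ from $GZ^n$. After $G$ is brought to the form $[\mathbf{I}_k \ A]$, the second simulates $GZ^n$ from $Z^k$ when one correlation is zero. The third does so when $p_0+p_1 = 1$, by separating the rows of $A$ of even and odd weight.

The proof of the general case in~\cite[Section~3]{CGT26} keeps the first channel and the form $[\mathbf{I}_k \ A]$. It then reduces the random shift $AZ_{k+1}^n$ to a fixed shift under each hypothesis, by joint convexity of $f$-divergences or, alternatively, by averaging channels over sampled pairs of shifts. A fixed shift is simulated bit by bit, with a channel that preserves $\Bern(p_0)$ and maps $\Bern(p_1)$ to $\Bern(1-p_1)$. That channel is found by solving a linear system and checking that the solution is stochastic. The same paper gives a second route~\cite[Proposition~3]{CGT26}, which compares hockey-stick divergences for distributions that are coordinatewise monotone in opposite directions.

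Our proof shares two ingredients with these works. Singling out $k$ independent columns is already in~\cite{GCT26}, and the role of opposite monotonicity is identified in~\cite{CGT26}. Inequality~\eqref{eqn: light} is also classical: it is the Neyman--Pearson lemma~\cite{NP33} with the uniform distribution as null hypothesis. What we add is the observation that~\eqref{eqn: light} needs only the \emph{size} of $S$. The remaining noise $Z_{k+1}^n$, whose law depends on the hypothesis, moves $S$ but cannot change its size, so it never has to be simulated. The second message does affect the size, but its law does not depend on the hypothesis. One count therefore replaces the reduction to a common code, the reduction to fixed shifts, and the construction of the channel. The count does rely on a single list that sorts both distributions, and we do not claim the more general Proposition~3 of~\cite{CGT26}.

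The independence of our rule from $(p_0,p_1)$ has no counterpart for simulating channels. Take $n = 2$ and $G = H = [1\ 1]$, so that $k = 1$. The output probabilities of a fixed channel applied to $(X_1,Y_1) \sim \DSBS(p)$ are affine in $p$, whereas $\Pr\{GX^2 \neq GY^2\} = 2p(1-p)$. Hence no one channel works for all $p$.

\section{Correlations of the same sign}
\label{sec: same}

On numerical evidence, it was conjectured in~\cite[Section~5]{GCT26} that the set of pairs $(p_0,p_1)$ for which truncation is best shrinks to that of Theorem~\ref{thm: trunc} as the dimensions grow; see also~\cite[Section~1.3]{CGT26}. The next statement confirms this pointwise as $k \to \infty$ with $n > k$, apart from the diagonal $p_0 = p_1$, where there is nothing to test.

\begin{theorem}[Truncation is eventually not best for equal signs]
\label{thm: same}
Let $p_0 \neq p_1$ in $[0,1]$ satisfy $(p_0-\frac12)(p_1-\frac12) > 0$. For every sufficiently large $k$ and every $n > k$, there is a $k \times n$ matrix $G$ of rank $k$ for which $(X^k,Y^k) \better (GX^n,GY^n)$ fails.
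\end{theorem}

\begin{proof}
Let $a_i = \max\{p_i,1-p_i\} > \frac12$, and label the hypotheses so that $r = a_0/a_1 > 1$. Since $p_0$ and $p_1$ are on the same side of $\frac12$, the likelihood ratio $\probP^0/\probP^1$ of one sample is either $r$ or $(1-a_0)/(1-a_1) < 1$. Every rule based on $(X^k,Y^k)$ therefore satisfies
\begin{equation}
1-e_1 \leq r^k e_2. \label{eqn: ratio}
\end{equation}
Let $Gx^n = (x_1 \oplus x_{k+1},\dots,x_k \oplus x_{k+1})$, and declare $0$ exactly when $GX^n = GY^n$, that is, when $Z_1 = \dots = Z_{k+1}$. Under $\hyp = i$ this has probability $a_i^{k+1} + (1-a_i)^{k+1} = (1+o(1))\,a_i^{k+1}$ as $k \to \infty$. Thus $(1-e_1)/e_2 = (1+o(1))\,r^{k+1}$. For large $k$ this rule violates~\eqref{eqn: ratio}, and so does any rule whose error probabilities are no larger.
\end{proof}

\end{document}
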